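# Termination bounds for two-stage unit-commitment in terms of the number of cuts per unit

Claude

*Autonomous unpublished manuscript*

**Abstract** The decomposition algorithm of van Ackooij and Malick for two-stage unit-commitment relies on single-unit subproblems and on a primal heuristic. It is known to stop, at an approximate solution of the problem with convexified recourse, if its iterates eventually stay in a compact part of the relative interior of the recourse domain. We change the way the recourse function is modelled, and obtain the same guarantee almost surely, under weaker hypotheses and with a rate. Suppose that the heuristic has bounded error, and that $N$ cuts per unit, unknown to the algorithm, describe the objective accurately up to a prescribed level above the optimum. Our randomized method then stops within $4(3N)^{8\kappa}$ iterations with probability at least $8/9$, where $\kappa$ is an inverse relative tolerance. Neither interiority nor complete recourse is required, and the numbers of units, scenarios and periods enter only through $N$ and $\kappa$. The number of additional subproblems per unit is polynomial in the number of iterations. For large $\kappa$ and $N\ge\kappa^2$, we show that every method needs $N^{\Omega(\kappa)}$ oracle calls in the worst case.

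**Keywords** two-stage integer programming, stochastic unit-commitment, price decomposition, cutting planes, oracle complexity

**Mathematics Subject Classification** 90C11 · 90C15 · 90C60

## 1 Introduction

A generation company fixes its schedule before it knows the load, and may revise it during the day. When the revision obeys the same technical constraints as the initial schedule, both stages of the problem are large and nonconvex. Van Ackooij and Malick [20] decompose this problem with the tools of deterministic unit-commitment. The units are black boxes answering price signals, Lagrangian cuts model the recourse cost, and a heuristic proposes first-stage schedules. Their Theorem 1 states that the method stops at a solution of a convexified problem, up to the tolerance plus the gap of the heuristic. It assumes that the iterates end up in a compact subset of the relative interior of the recourse domain.

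Two features limit this result. First, an iterate having a non-revisable variable at one of its bounds (a unit switched off, say) is not in the relative interior, unless that variable is constant on the domain. Second, the compactness argument, once made quantitative, gives a number of iterations exponential in the number of units. Later complexity results share this second feature (see section 2.2).

In this paper, we model each unit separately, share these models among the scenarios, and enrich them by a randomized rule. Our hypothesis is that some accurate model exists, with $N$ cuts per unit; we call such a model *conclusive*. With $\kappa$ the inverse relative tolerance defined in section 3.1, the results are the following.

- If the heuristic has bounded error and a conclusive model exists, the algorithm stops within $4(3N)^{8\kappa}$ iterations with probability at least $1-(3N)^{-2\kappa}$. It knows neither $N$ nor $\kappa$. It also stops almost surely under the hypothesis of [20] (Theorem 1).
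- Up to a change of tolerances, a conclusive model must exist for a method of this kind to stop with every heuristic of bounded error. With bounded second-stage prices one always exists, and at fixed $\kappa$ its size $N$ does not grow with the numbers of units and scenarios (Proposition 2).
- An exponent of order $\kappa$ is unavoidable in the number of oracle calls, for large $\kappa$ and $N\ge\kappa^2$ (Theorem 2).

As in [20], the guarantee concerns the convexified recourse, and the analysis takes the oracles to be exact. We count iterations and subproblems, not arithmetic operations. Our master problems are larger than those of [20], and our constants are not meant for practical use.

Section 2 fixes the setting and reviews earlier work. Section 3 presents the models and the algorithm, and section 4 proves the upper and lower bounds. Two probabilistic lemmas are deferred to the appendix.

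## 2 Two-stage unit-commitment: setting and known results

### 2.1 The problem and its convexification: notation, assumptions

Unit $i\in\{1,\dots,m\}$ has a nonempty compact set of schedules $X_i\subset\mathbb R^{n_i}$ and a convex cost $f_i:\mathbb R^{n_i}\to\mathbb R_+$. Its output is $A_ix_i\in\mathbb R^T$, and its non-revisable variables are $P_ix_i\in\mathbb R^{\ell_i}$. We write $X^1=\prod_iX_i$, $f(x)=\sum_if_i(x_i)$, $Ax=\sum_iA_ix_i$ and $Px=(P_ix_i)_i$. The first-stage feasible set is
$$X=\{x\in X^1:\ s^d\le D-Ax\le s^u\}.$$

Scenario $j\in\{1,\dots,S\}$ has probability $p_j>0$ and load $D_j$. With $f^{**}_{X^1}$ the convex envelope of $f$ restricted to $X^1$, its convexified recourse cost is
$$\bar c_j(x)=\inf\{f^{**}_{X^1}(y):\ y\in\operatorname{conv}X^1,\ s^d\le D_j-Ay\le s^u,\ Py=Px\}.\tag{1}$$
The problem addressed by [20, Theorem 1], and here, is
$$F^*=\min_{x\in X}F(x),\qquad F=f+\bar v,\qquad \bar v=\sum_jp_j\bar c_j.\tag{2}$$
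By [20, Proposition 1], $\bar c_j$ is the supremum, over $\lambda_1$ free and $\lambda_2,\lambda_3\ge0$, of the *ordinary cuts*
$$\lambda_1^\top Px+\lambda_2^\top(s^d-D_j)+\lambda_3^\top(D_j-s^u)+\min_{y\in X^1}\{f(y)-\lambda_1^\top Py+(\lambda_2-\lambda_3)^\top Ay\}.\tag{3}$$

Norms are Euclidean. We make the following assumptions throughout.

- *Consistency:* $F^*$ is finite.
- *Oracles:* we can minimize $f_i$ plus a linear function over $X_i$ (a *subproblem*), and the returned minimizer depends measurably on the linear function. We can evaluate $\bar v$ at the iterates.
- *Heuristic:* a procedure returns a point of $X$ at each iteration. It may depend on the whole past of the algorithm, including its random draws.
- *Ranges:* we know a box $Q_i\supset A_iX_i$ and a bound $G_i>0$ on the diameter of $Z_i=P_iX_i\times Q_i$. We set $G=\sum_iG_i$.

Only the last item is not already used in the analysis of [20].

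### 2.2 Limits of the available convergence results

For Lipschitz cuts, the general complexity bounds that allow nonconvex state sets rest on packing or covering arguments; see Zhang and Sun [21], who build on Lan [10], and the recent work of Leclère [11]. They are exponential in the state dimension, here $\sum_i\ell_i$. The same holds for the bound given in [11] for the binary-state method of [23]. Stabilized methods have dimension-free rates [12], but for a convex master problem. Cut selection rules [3, 9, 13] choose among ordinary cuts, and exponentially many of these may be needed whatever the rule (section 3.4).

The benefit of approximating the terms of a separable function one by one is well known [8]. So is the outer approximation of second-stage sets through an optimization oracle [15]. Our models combine these two ideas. The new point is how their cuts are generated.

Competing with the smallest polyhedral description goes back to Clarkson [5]. The closest results concern learning an intersection of $N$ halfspaces with margin $\rho$ from independent labelled samples. Gottlieb et al. [7] find a polyhedron in time $N^{\tilde O(1/\rho^2)}$, up to polynomial factors. Goel and Klivans [6] reach $N^{O(1/\rho)}$ with kernel hypotheses, which provide no valid cuts. Patel and Vempala [16] obtain a time subexponential in the dimension. In our setting the points are chosen adaptively by the heuristic, and every cut must be valid for a function known only through an oracle.

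## 3 Unit-by-unit approach to the recourse function

### 3.1 Cuts on the units: lower bounds for the recourse

Set $M_iy=(P_iy,A_iy)$. A *price* $\nu\in\mathbb R^{\ell_i+T}$ defines the affine function
$$\theta_i(z,\nu)=\min_{y\in X_i}\ f_i(y)+\nu^\top(z-M_iy)\tag{4}$$
of $z$, with slope $\nu$. It costs one subproblem, whose solution $y_i(\nu)$ does not depend on $z$. The price $0$ gives the constant $f_i^0=\min_{X_i}f_i$. For $z\in Z_i$, the definition yields
$$\theta_i(z,\nu')\le\theta_i(z,\nu)+(\nu'-\nu)^\top\big(z-M_iy_i(\nu)\big),\qquad \|z-M_iy_i(\nu)\|\le G_i.\tag{5}$$
In particular $\theta_i(z,\cdot)$ is $G_i$-Lipschitz.

A *model* consists of a finite nonempty set of prices for each unit. With $w_i$ the maximum of the corresponding functions (4), it defines
$$w(x)=\sum_jp_j\min\Big\{\sum_iw_i(P_ix_i,q_i):\ q_i\in Q_i,\ s^d\le D_j-\sum_iq_i\le s^u\Big\}.\tag{6}$$
These $S$ linear programs contain no technical constraint of the units.

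**Proposition 1 (Models)** *Every model $w$ is finite, continuous and at most $\bar v$, and it can only increase when prices are added. Given an ordinary cut $\lambda^j$ for each scenario, the model with prices $(\lambda^j_{1,i},\lambda^j_3-\lambda^j_2)$, $j=1,\dots,S$, dominates their expectation. Hence $\bar v$ is the pointwise supremum of the models.*

*Proof* The feasible sets in (6) are compact and independent of $x$. They are nonempty because $F^*$ is finite. This gives finiteness and continuity, and monotonicity is clear.

The convex function $y\mapsto\sum_iw_i(M_iy_i)$ is below $f$ on $X^1$, hence below $f^{**}_{X^1}$. If $y$ is feasible in (1), then $q_i=A_iy_i$ is feasible in (6). Thus $w\le\bar v$.

Finally, any $q$ feasible for scenario $j$ satisfies
$$(\lambda_3-\lambda_2)^\top\sum_iq_i\ge\lambda_2^\top(s^d-D_j)+\lambda_3^\top(D_j-s^u).$$
So the sum of the functions (4) at the stated prices is at least (3). □

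Fix a tolerance $\delta>0$. For positive integers $N$ and $\kappa$, a model has *type* $(N,\kappa)$ if each unit has at most $N$ prices, all of norm at most $\kappa\delta/G$. For prices bounded by $R$, this means $\kappa\ge RG/\delta$. Thus $1/\kappa$ is the tolerance relative to the value, at those prices, of the operating range of the fleet. Replicating the fleet leaves $\kappa$ unchanged if $R$ is fixed and $\delta$ grows in proportion.

### 3.2 Conclusive models

Let $\Delta\ge0$ be the error allowed to the heuristic. We call a model *conclusive* if
$$f(x)+w(x)\ \ge\ \min\{F(x),\,F^*+\Delta+\delta\}-\delta/2\qquad\text{for all }x\in X.\tag{7}$$
It has to be accurate at good schedules only. For the other schedules, including those without feasible recourse, it just has to show that they are bad.

**Proposition 2 (Existence and necessity)**

*(a) A conclusive model exists if $\min\{F,F^*+\Delta+\delta\}$ is continuous on $X$. This holds if $PX$ is finite. It also holds if $\operatorname{conv}X^1$ is a polytope and $X\subset\operatorname{dom}\bar v$.*

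*(b) Suppose that, at each $x\in X$, some model with prices of norm at most $\kappa\delta/G$ has the value $\bar v(x)$. Then there is a conclusive model of type $((1+4\kappa)^d,\kappa)$, where $d=T+\max_i\ell_i$.*

*(c) Consider a method that submits to the heuristic continuous functions $\check v$, each dominated by the model made of the prices tried so far. It stops when $\bar v-\check v<\delta/2$ at the returned point. Suppose it stops whatever $(\Delta+\delta)$-solutions of $\min_X(f+\check v)$ are returned. Then, for some such heuristic, the prices it tries form a conclusive model.*

*Proof* (a) By Proposition 1, at each $x\in X$ some model satisfies (7) strictly. By continuity it does so near $x$. Extract a finite cover of $X$ and merge the prices. If $PX$ is finite, $\bar v$ is locally constant on $X$. If $\operatorname{conv}X^1$ is a polytope, the closed convex function $\bar v$ has a polyhedral domain, relative to which it is continuous [17, Theorems 10.2 and 20.5].

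(b) Give each unit a $\delta/(2G)$-net of the ball of radius $\kappa\delta/G$, with at most $(1+4\kappa)^d$ points. By (5), moving the prices of a model to the net lowers it by at most $\sum_iG_i\delta/(2G)=\delta/2$ on $X$.

(c) Let the heuristic return a $(\Delta+\delta)$-solution failing the test whenever there is one. For the last function $\check v$, all $(\Delta+\delta)$-solutions then satisfy $f+\check v>F-\delta/2$. In particular $\min_X(f+\check v)>F^*-\delta/2$. The other points of $X$ therefore satisfy $f+\check v>F^*+\Delta+\delta/2$. So $\check v$ satisfies (7), and so does any model dominating it. □

By Proposition 1, the cutting-plane models of [20] are among the functions allowed in (c).

### 3.3 Statement of the algorithm

Iterations are grouped in *epochs* $r=1,2,\dots$, and epoch $r$ has $K=2^r$ iterations. Iteration $k$ records, for unit $i$ and scenario $j$, a trial point $z^k_{ij}\in Z_i$ and the value $t^k_{ij}$ of the current model of the unit at that point.

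New prices come from a supergradient ascent along the past trial points of the epoch. Number its iterations $k=1,\dots,K$, and put $b=\frac14\ln K$. For a unit $i$, a radius $R$ and a vector $g\in\mathbb R^{\ell_i+T}$, start from $\nu^1(g)=0$ and set
$$\nu^{k+1}(g)=\Pi_R\Big(\nu^k(g)+K^{-7/8}\frac R{G_i}\sum_jp_jW^k_j(g)\big(z^k_{ij}-M_iy_i(\nu^k(g))\big)\Big).\tag{8}$$
Here $\Pi_R$ is the projection onto the ball of radius $R$ centred at $0$, and
$$W_j^k(g)=\exp\Big(\sqrt b\,g^\top u_j^k-\frac b2\|u_j^k\|^2-b\,\frac{t^k_{ij}-f_i^0}{RG_i}\Big),\qquad u_j^k=\frac{z^k_{ij}-M_iy_i(0)}{G_i}.$$
Note that $\nu^k(g)$ uses only the iterations before $k$.

**Step 0 (Initialization)** Choose $\delta>0$ and give each unit the price $0$.

**Step 1 (Model enrichment)** At iteration $k$ of epoch $r$, treat each unit and each radius $R\in\{\delta/G,2\delta/G,\dots,r\delta/G\}$ as follows. Draw $K^5$ new independent standard Gaussian vectors $g$, and add the prices $\nu^k(g)$ to the model of the unit. Call $\check v_k$ the resulting function (6).

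**Step 2 (First stage)** Compute a lower bound $\Theta^k$ on the *master problem* $\min_X(f+\check v_k)$, and get $x^k\in X$ from the heuristic. Set $\Delta_G^k=f(x^k)+\check v_k(x^k)-\Theta^k$.

**Step 3 (Stopping test)** Stop if $\bar v(x^k)-\check v_k(x^k)<\delta$.

**Step 4 (Trial points)** Let $(q^k_{ij})_i$ solve the $j$-th linear program defining $\check v_k(x^k)$. Record $z^k_{ij}=(P_ix_i^k,q^k_{ij})$ and $t^k_{ij}$, and go to the next iteration.

*First stage and stopping test.* Steps 2 and 3 are those of [20], applied to our model. Any other prices, such as those found while evaluating $\bar v(x^k)$, may be added without affecting the analysis.

*Role of the weights.* We do not know which trial points are served by the same cut of a conclusive model. The vector $g$ is a guess at the slope of that cut, and $W_j^k(g)$ favours the points that agree with the guess. Filtering by a Gaussian guess is used by Rothvoss [18] and by Alman, Patel and Servedio [1]. Its exponential form is the positive random feature of [4].

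### 3.4 Illustration on two toy families

We use one construction here and in section 4.3. Let $B$ be the unit ball of $\mathbb R^\ell$ and let $H\subset B$ be finite. Let $E\subset2B\times\mathbb R_+$ be a compact convex set projecting onto $2B$, and put $\phi(h)=\min\{\gamma:(h,\gamma)\in E\}$. Take $m$ copies of the unit
$$X_i=\{(h,0,0):h\in H\}\cup\{(h,1,\gamma):(h,\gamma)\in E\}.$$
A schedule $(h,q,\gamma)$ costs $|\gamma|$, its part $h$ cannot be revised, and it produces $q$ in the second period. The first period has zero output and load, and we omit it. Let $s^d=s^u=0$ and $D=0$, and take a single scenario with load $m$.

Then $X$ is identified with $H^m$, and $F=\bar v=\sum_i\phi(h_i)$ on $X$. Moreover $X$ lies in the interior of $\operatorname{dom}\bar v$, so the hypothesis of [20] holds. With $Q_i=[0,1]$ we have $G_i=\sqrt{17}$, and (6) forces $q_i=1$. Treating the two parts of $X_i$ separately in (4) gives, for $\|a\|\le1$ and $\beta\ge0$,
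$$a^\top h-\beta\le\phi(h)\ \text{ on }2B\quad\Longrightarrow\quad\theta_i\big((h,1),(a,1)\big)\ge a^\top h-\beta.\tag{9}$$
These prices satisfy $\|(a,1)\|\,G_i<6$.

*Ordinary cuts can fail, however they are selected.* Take $\ell=1$, $H=\{-1,0,1\}$, $\phi(h)=|h|$ and $\Delta=\delta=m/4$. By (9), there is a conclusive model of type $(2,24)$. Theorem 1 thus gives a bound independent of $m$.

An ordinary cut $a^\top h-\beta$ is below $\sum_i|h_i|$ on $[-2,2]^m$, so $\beta\ge2\sum_i(|a_i|-1)_+$. On $\{\pm1\}^m$ it is therefore below a linear form with coefficients in $[-1,1]$. By Hoeffding's inequality, it exceeds $m/4$ on a fraction at most $e^{-m/32}$ of these points. With fewer than $e^{m/32}$ cuts besides the cut $0$, some point of $\{\pm1\}^m$ is a $\Delta$-solution of the master problem, and it fails the test.

*Tight cuts can fail, even on one unit.* Let $U\subset\mathbb R^{\ell-1}$ be a set of exponentially many unit vectors with pairwise products at most $1/2$ (Lemma 2). Take $m=1$ and
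$$H=\{0\}\cup\{(u,1)/\sqrt2:u\in U\},\qquad\phi(h',h'')=\max\{0,\ h'',\ 4\sqrt2\|h'\|-2\}.$$
The only cut tight at $(u,1)/\sqrt2$ is $4\sqrt2\,u^\top h'-2$, and it is nonpositive at the other points of $H$. With tight cuts and the cut $0$, an exact heuristic may therefore visit all of $H$. Yet $\max\{0,h''\}$ gives a conclusive model of type $(2,12)$ for $\Delta=0$ and $\delta=1/2$.

## 4 Analysis of the method

### 4.1 Learning effect of the algorithm

We call an epoch *completed* if all its iterations are performed and fail the test. On average over such an epoch, the current model is almost as high as any fixed small model.

**Proposition 3 (Comparison with every model)** *Fix an epoch of length $K=2^r$ and a positive integer $\kappa\le r$. With probability at least $1-K^{-1/4}$, either the epoch is not completed or, for every $N$ and every model $w$ of type $(N,\kappa)$,*
$$\frac1K\sum_{k=1}^K\big(w(x^k)-\check v_k(x^k)\big)\le4\kappa\delta\,\frac{\ln(3N)}{\ln K}.\tag{10}$$

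*Proof* Put $R=\kappa\delta/G$. We first work on one unit, and drop its index.

*Normalization.* Replace $z$ by $(z-My(0))/G_i$, $\nu$ by $\nu/R$, and cost values $t$ by $(t-f^0)/(RG_i)$. Points of $Z$ and the supergradients in (5) now have norm at most $1$. For $\|\nu\|\le1$ we have $|\theta(\cdot,\nu)|\le1$ on $Z$. We also have $\theta(0,\nu)\le0$, by taking $y=y(0)$ in (4). The model values satisfy $t^k_j\ge0$, the step size in (8) is $\eta=e^{-7b/2}$, and
$$W_j^k=\exp\big(\sqrt b\,g^\top z^k_j-\tfrac b2\|z^k_j\|^2-bt^k_j\big).$$

*Sampling error.* Let
$$\varepsilon^k_j(g)=\big(\theta(z^k_j,\nu^k(g))-t^k_j\big)_+ .$$
Write $\mathbb E_g$ for integration over an auxiliary standard Gaussian $g$, the run being fixed. Given the past, Step 1 adds $K^5$ independent copies of the random affine function $\theta(\cdot,\nu^k(g))$. Lemma 1 is uniform over $Z$, so it covers the trial points even though they are chosen after these draws. It provides a random variable $\Gamma_k$ such that
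$$\mathbb E_g(\varepsilon_j^k)^2\le\Gamma_k\ \text{ for all }j,\qquad\mathbb E\,\Gamma_k\le6K^{-5/2}=6e^{-10b}.$$
Set $\Gamma_k=0$ if iteration $k$ is not performed, and define $Y_i=be^{3b}K^{-1}\sum_k\sqrt{\Gamma_k}$. Since $be^{-b}\le1/e$ and $\sqrt6<e$,
$$\mathbb E\,Y_i\le\sqrt6\,be^{-2b}\le e^{-b}=K^{-1/4}.$$

*One comparison price.* Fix a run in which the epoch is completed, and any $\nu^*$ with $\|\nu^*\|\le1$. Put $\alpha^k_j=\theta(z^k_j,\nu^*)-t^k_j$. By (5), (8) and the nonexpansiveness of the projection, for every $g$,
$$\|\nu^{k+1}-\nu^*\|^2\le\|\nu^k-\nu^*\|^2-2\eta\sum_jp_jW_j^k(\alpha_j^k-\varepsilon_j^k)+\eta^2\sum_jp_j(W_j^k)^2.$$
Write $\langle\cdot\rangle$ for the average $K^{-1}\sum_k\sum_jp_j(\cdot)$. Summing over $k$, as in the analysis of online gradient descent [22], gives
$$\langle W\alpha\rangle\le\frac1{2\eta K}+\frac\eta2\langle W^2\rangle+\langle W\varepsilon\rangle.$$

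We integrate this inequality against the density $\pi(g)=\exp(\sqrt b\,g^\top\nu^*-\frac b2\|\nu^*\|^2)$, which has $\mathbb E_g\pi=1$. Omitting the indices $j,k$, the Gaussian moment formula gives
$$\begin{aligned}
\mathbb E_g[\pi W]&=e^{b\nu^{*\top}z-bt}=e^{-b\theta(0,\nu^*)}\,e^{b\alpha},\\
\mathbb E_g[\pi W^2]&\le e^{2b\nu^{*\top}z+b\|z\|^2}\le e^{3b},\\
\mathbb E_g[\pi^2W^2]&\le e^{b\|\nu^*\|^2+b\|z\|^2+4b\nu^{*\top}z}\le e^{6b}.
\end{aligned}$$
By Cauchy–Schwarz, $\mathbb E_g[\pi W_j^k\varepsilon_j^k]\le e^{3b}\sqrt{\Gamma_k}$. As $K=e^{4b}$, we obtain
$$e^{-b\theta(0,\nu^*)}\,\langle b\alpha\,e^{b\alpha}\rangle\le be^{-b/2}+Y_i\le1+Y_i.$$
The first factor is at least $1$ and the right-hand side is positive, so $\langle b\alpha\,e^{b\alpha}\rangle\le1+Y_i$. Since $e^a\le1+ae^a$ for all real $a$,
$$\langle e^{b\alpha}\rangle\le2+Y_i.\tag{11}$$
The variable $Y_i$ does not depend on $\nu^*$.

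*The whole model.* Sum (11) over the prices of $w_i$, and apply Jensen's inequality. In the original units, this reads
$$\big\langle w_i(z^k_{ij})-t^k_{ij}\big\rangle\le\frac{RG_i}b\ln\big(N(2+Y_i)\big).$$
The vectors $q^k_{ij}$ are optimal in (6) for $\check v_k$ and feasible for $w$. Hence
$$w(x^k)-\check v_k(x^k)\le\sum_i\sum_jp_j\big(w_i(z^k_{ij})-t^k_{ij}\big).\tag{12}$$
Let $Y=\sum_iG_iY_i/G$. By concavity of the logarithm, the left-hand side of (10) is at most $(\kappa\delta/b)\ln(N(2+Y))$. Markov's inequality gives $\mathbb P(Y>1)\le K^{-1/4}$, and the result follows. □

### 4.2 Termination

From now on, the number of iterations is counted over all epochs.

**Theorem 1 (Termination and complexity)** *Under the assumptions of section 2.1, the algorithm has the following properties.*

*(a) If it stops, its last iterate is a $(\delta+\Delta_G^{\rm final})$-solution of (2). During the first $k$ iterations, Step 1 solves at most $(k+1)^8$ subproblems per unit.*

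*(b) Suppose that each iterate is a $\Delta$-solution of its master problem, as is the case when $\Delta^k_G\le\Delta$. Suppose also that there is a conclusive model of type $(N,\kappa)$. Then the algorithm stops almost surely. With probability at least $1-(3N)^{-2\kappa}$, it stops within*
$$4\,(3N)^{8\kappa}$$
*iterations.*

*(c) For any heuristic, the following event has probability zero: the algorithm runs forever, and its iterates eventually stay in a compact set relative to which $\bar v$ is finite and continuous.*

A convex function is continuous on the relative interior of its domain, so (c) covers the hypothesis of [20, Theorem 1].

*Proof* (a) We have $\Theta^k\le F^*$ because $\check v_k\le\bar v$. When the test succeeds,
$$F(x^k)<f(x^k)+\check v_k(x^k)+\delta\le F^*+\Delta_G^k+\delta.$$
An iteration of epoch $r$ solves at most $r\cdot K^5\cdot K\le K^7$ subproblems per unit. This epoch starts at iteration $K-1$, which gives the count.

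(b) Let $w$ be the conclusive model, and put $\mu_k=f(x^k)+\check v_k(x^k)$. The assumption on the heuristic gives $\mu_k\le F^*+\Delta$. If the test fails, then also $F(x^k)\ge\mu_k+\delta$, where $F(x^k)$ may be infinite. By (7), every failed iteration thus satisfies
$$w(x^k)-\check v_k(x^k)\ge\delta/2.\tag{13}$$
If $K=2^r>(3N)^{8\kappa}$, then $r\ge\kappa$ and the right-hand side of (10) is smaller than $\delta/2$. By Proposition 3, such an epoch is completed with probability at most $K^{-1/4}$. This tends to $0$, which proves almost sure termination. The first such epoch has $K\le2(3N)^{8\kappa}$ and ends at iteration $2K-2$, which proves the bound.

(c) We have $\sum_r2^{-r/4}<\infty$. By the Borel–Cantelli lemma, almost surely, for each $\kappa$ the conclusion of Proposition 3 holds in all but finitely many epochs. Consider an infinite run with this property, whose iterates eventually stay in a set $C$ as in the statement. The covering argument of Proposition 2(a) gives a model $w\ge\bar v-\delta/2$ on $C$. It has some type $(N,\kappa)$, and (13) holds at all late iterations. This contradicts (10) for large $K$. The dependence of $w$ on the run is harmless, because (10) holds for all models simultaneously. □

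*Keeping the original master problem.* The proofs are unchanged if the prices are confined to a closed convex cone and $\Pi_R$ projects onto its intersection with the ball. Treat the fleet as a single block, with the cone $\lambda_2,\lambda_3\ge0$, the map $My=(Py,-Ay,Ay)$, and the trial points $z^k_j=(Px^k,\,s^d-D_j,\,D_j-s^u)$. Then (4) is exactly (3). Theorem 1 therefore also holds for the multi-cut master problem of [20], with multipliers shared among the scenarios. In that version, $N$ counts the multipliers of a conclusive multi-cut model, and $G$ bounds the diameter of a set containing $MX^1$ and all possible trial points.

If $\kappa$ is known, the number of iterations can be made linear in $N$, at the cost of more subproblems. Put $\delta_i=\delta G_i/G$ and $\eta_i=\delta_i/(4G_i^2)$, and give the initial price generation $0$. Replace Step 1 by the following rule. After each failed iteration, draw one scenario $j$ with probability $p_j$. Each price $\nu$ of generation less than $16\kappa^2$ is kept and gets a child
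$$\nu+\eta_i\big(z^k_{ij}-M_iy_i(\nu)\big)$$
of the next generation.

**Proposition 4 (Linear number of iterations)** *Under the assumptions of Theorem 1(b), this variant has at most $8N\kappa^2$ failed iterations in expectation. After $k$ of them, it has at most $(k+1)^{16\kappa^2}$ prices per unit.*

*Proof* A price is determined by a set of at most $16\kappa^2$ iterations, which gives the second claim.

For the first claim we use the perceptron argument [14]. Fix a unit $i$ and a price $\nu^*$ of $w_i$, and put $R=\kappa\delta/G$. Let $\alpha_k=\theta_i(z^k_{ij},\nu^*)-t^k_{ij}$ for the scenario drawn. Follow a price starting from $0$, and move to its child whenever $\alpha_k>\delta_i/4$. The followed price is in the model. So, by (5), each move lowers its squared distance to $\nu^*$ by at least
$$2\eta_i\alpha_k-\eta_i^2G_i^2=2\eta_i(\alpha_k-\delta_i/4)+R^2/(16\kappa^2).$$
This squared distance is initially at most $R^2$. Hence generation $16\kappa^2$ is never reached, the child always exists, and
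$$\sum_k(\alpha_k-\delta_i/4)_+\le R^2/(2\eta_i)=2\kappa^2\delta_i.$$
Summed over all prices and units, these nonnegative terms total at most $2N\kappa^2\delta$. By (12) and (13), each failed iteration contributes at least $\delta/4$ in conditional expectation. □

### 4.3 On the optimality of the exponent

For $N\ge2$, Theorem 1 uses $N^{O(\kappa)}$ subproblems per unit in Step 1, and $N^{O(\kappa)}$ evaluations of $\bar v$. We show that the order of this exponent cannot be improved, even when the master problems are solved for free. An *oracle call* is now either a subproblem or an evaluation of $\bar v$ with a subgradient. The idea of hiding a small change of a ball from an oracle is classical; see, e.g., [2].

**Theorem 2 (Lower bound)** *There are constants $c,\kappa_0>0$ such that, for all integers $\kappa\ge\kappa_0$ and $N\ge\kappa^2$, there is a family of instances, with their oracles and a tolerance $\delta$, having the following properties.*

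*(a) The instances have one unit and one scenario, and they share the same $X$ and $f$. Each has $X\subset\operatorname{int}\operatorname{dom}\bar v$ and a conclusive model of type $(N,\kappa)$ for $\Delta=0$.*

*(b) If a randomized method makes at most $J$ oracle calls and, on each instance, returns a $\delta$-solution of (2) with probability at least $1/2$, then $J\ge N^{c\kappa}$.*

*Proof* Set $\delta=6/\kappa$, which we may assume small, and
$$t=\sqrt\delta,\qquad\ell=\Big\lfloor\frac{\ln N}{100\delta^2}\Big\rfloor,\qquad L=\lfloor e^{\ell\delta/16}\rfloor,\qquad n_0=\lceil4/\delta\rceil.$$
Then $\ell\delta\ge\ln N/(200\delta)\ge\ln N$. Let $H$ be the set of $L$ unit vectors given by Lemma 2.

*Hidden data.* Draw $h^*$ uniformly in $H$. Draw $N-1$ independent standard Gaussian vectors, project them on the orthogonal complement of $h^*$, and divide them by $2\sqrt\ell$. Call the results $a_1,\dots,a_{N-1}$. Let $V$ be the event that $\|a_n\|\le1$ for all $n$ and that $\max_na_n^\top h>2\delta$ for all $h\in H\setminus\{h^*\}$.

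By Gaussian concentration, the first requirement fails with probability at most $Ne^{-\ell/2}$. For $h\ne h^*$, the variable $a_n^\top h$ is centred Gaussian with variance at least $3/(16\ell)$. So $2\delta$ is at most $\frac12\sqrt{\ln N}$ standard deviations. A standard Gaussian exceeds $x\ge0$ with probability at least $\frac14e^{-x^2}$, so $\mathbb P(a_n^\top h>2\delta)\ge\frac14N^{-1/4}$. The second requirement thus fails with probability at most $L\exp(-N^{3/4}/8)$. Since $N\ge\delta^{-2}$, we have $\ln L\le\sqrt N\ln N/1600$. Hence $\mathbb P(V)\ge1/2$ for large $\kappa_0$.

*The instances.* For hidden data in $V$, use the construction of section 3.4 with $m=1$ and
$$E_0=\{(h,\gamma):\|h\|\le2,\ 2(\|h\|-t)_+\le\gamma\le4\},$$
$$E=\operatorname{conv}\big(E_0\cup\{(h^*,0)\}\big)\cap\{(h,\gamma):\gamma\ge a_n^\top h-\delta\ \text{ for all }n\}.$$
The set $E$ contains $2B\times\{4\}$ and $(h^*,0)$. So $\phi(h^*)=0$, while $\phi>\delta$ on the rest of $H$. The only $\delta$-solution is $h^*$. By (9), the prices $0$ and $(a_n,1)$ form a conclusive model of type $(N,\kappa)$. This proves (a).

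*The oracles.* Apart from a minimization over the known set $H$, a subproblem minimizes a function $\alpha\gamma-\rho u^\top h$ over $E$, with $\alpha\in\mathbb R$, $\rho\ge0$ and $\|u\|=1$. An evaluation asks for $\phi$ at a point $\rho u$. Each call thus has a direction $u$. We say that $u$ is *silent* if $u^\top h^*\le t$ and $u^\top a_n\le t$ for all $n$.

Let $u$ be silent. The convex set
$$E_u=\{(h,\gamma):u^\top h\le2,\ 2(u^\top h-t)_+\le\gamma\le4\}$$
contains $E_0$ and $(h^*,0)$, hence it contains $E$. Conversely, every point $(\rho u,\gamma)\in E_0$ with $\rho\ge0$ lies in $E$, because
$$\rho\,a_n^\top u-\delta\le t(\rho-t)\le2(\rho-t)_+\le\gamma.$$
The objective of a subproblem with direction $u$ attains its minimum over $E_u$ at such a point, which can be chosen from the call alone. Similarly, $\phi(\rho u)=2(\rho-t)_+$ for $\rho\le2$, with subgradient $2u$ if $\rho>t$ and $0$ otherwise. For $\rho>2$ the value is $+\infty$.

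Every call therefore has a default answer that does not depend on the hidden data and is correct when the direction is silent. The oracles return it in that case, and return any correct answer otherwise.

*Counting.* By Lemma 2 and the Gaussian tail bound, a fixed direction fails to be silent with probability at most
$$n_0/L+Ne^{-2\ell\delta}\le(n_0+1)/L.$$
Fix the random choices of the method, and run it on the default answers for at most $J$ calls. Its directions and its output do not depend on the hidden data. The true run can succeed only if one of these directions is not silent, or if this output is $h^*$. Averaging over the random choices gives
$$\frac14\le\mathbb P(V\text{ and success})\le\frac{(J+1)(n_0+1)}L.$$
Finally $L\ge\frac12N^{1/(3200\delta)}$ and $n_0+1\le N$, which proves (b). □

## 5 Conclusion

We have shown that the interiority hypothesis of [20] can be replaced by the existence of a conclusive model, once the recourse is modelled unit by unit and enriched at random. For a heuristic of bounded error and a fixed relative tolerance, the number of iterations is polynomial in the number of cuts per unit of the smallest such model. For large $\kappa$ and $N\ge\kappa^2$, the degree of the polynomial bounding the oracle calls has the optimal order.

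The gap of the heuristic and the gap between the true and the convexified recourse are not controlled here. We have not tested the method numerically, and a practical version would need far fewer random draws than our analysis prescribes.

## A Two probabilistic lemmas

**Lemma 1** *Let $Z$ be a nonempty subset of the unit ball. Let $\psi,\psi_1,\dots,\psi_n$ be independent, identically distributed random affine functions, with slopes of norm at most $1$ and $|\psi|\le1$ on $Z$. Then*
$$\Gamma=\sup_{z\in Z}\ \mathbb E_\psi\big(\psi(z)-\max\{0,\psi_1(z),\dots,\psi_n(z)\}\big)_+^2$$
*satisfies $\mathbb E\,\Gamma\le6/\sqrt n$.*

*Proof* At $t=\max\{0,\psi_1(z),\dots,\psi_n(z)\}\in[0,1]$, all the terms $(\psi_k(z)-t)_+$ vanish. Hence
$$\Gamma\le\sup_{z\in Z,\ t\in[0,1]}\Big(\mathbb E_\psi(\psi(z)-t)_+^2-\frac1n\sum_k(\psi_k(z)-t)_+^2\Big).$$
The expectation of such a uniform deviation is at most twice the corresponding Rademacher average [19, Lemma 26.2]. Composing with a Lipschitz function multiplies that average by at most the Lipschitz constant [19, Lemma 26.9]. The function $a\mapsto a_+^2$ is $2$-Lipschitz on $(-\infty,1]$. With independent random signs $\sigma_k$, we get
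$$\mathbb E\,\Gamma\le\frac4n\,\mathbb E\sup_{z,t}\sum_k\sigma_k\big(\psi_k(z)-t\big).$$
In the last expectation, the intercepts contribute $0$, the slopes at most $\sqrt n$, and the variable $t$ at most $\sqrt n/2$. □

**Lemma 2** *Let $0<\delta\le1/2$, $\ell\ge16$ and $n_0=\lceil4/\delta\rceil$. There is a set $H$ of $L=\lfloor e^{\ell\delta/16}\rfloor$ unit vectors of $\mathbb R^\ell$ with two properties. Distinct elements satisfy $|h^\top h'|\le1/2$. For every unit vector $u$, fewer than $n_0$ elements satisfy $u^\top h>\sqrt\delta$.*

*Proof* Draw the vectors independently and uniformly in $\{\pm\ell^{-1/2}\}^\ell$. By Hoeffding's inequality, the first property fails with probability at most $L^2e^{-\ell/8}\le e^{-\ell/16}$.

If the second property fails, some $n_0$ of the vectors have a sum of squared norm greater than $n_0^2\delta$. For a fixed choice of $n_0$ vectors, the coordinates of the sum are $\sqrt{n_0/\ell}\,\zeta_k$, where the $\zeta_k$ are independent and $\mathbb Ee^{a\zeta_k}\le e^{a^2/2}$ for all $a$. Integrating over a centred Gaussian $a$ of variance $1/2$ gives $\mathbb Ee^{\zeta_k^2/4}\le\sqrt2$. The event therefore has probability at most
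$$2^{\ell/2}e^{-\ell n_0\delta/4}\le e^{-\ell n_0\delta/8}.$$
There are at most $L^{n_0}$ choices, so the second property fails with probability at most $e^{-\ell n_0\delta/16}\le e^{-\ell/4}$. The two failure probabilities add up to less than $1$. □
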